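\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\slope}{|\partial\Psi|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Global convergence of the approximate Bregman proximal gradient algorithm beyond the Kurdyka--\L{}ojasiewicz property}
\author{Claude}
\date{Autonomous unpublished manuscript}
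\maketitle

\begin{abstract}
Fujiki, Takahashi and Takeda proved that the approximate Bregman proximal gradient algorithm with variable metric Armijo line search generates sequences of finite length when the objective has the Kurdyka--\L{}ojasiewicz (KL) property. We reach the same conclusion, for the same algorithm and a general nonsmooth convex term, under a strictly weaker integrability condition. It involves no concave desingularizing function and allows stationary values to accumulate. We then prove that this condition holds whenever the nearly stationary points satisfy an error bound with respect to some rectifiable curve, which need not consist of stationary points. A Lipschitz error bound requires no additional regularity. A H\"older error bound of order $p$ requires a $\CC^{p,1}$ smooth part and a definable convex part. Consequently, the KL property can be dropped for problems that are strongly convex up to a rank-one term, for Hessians of corank one, and for all $\CC^\infty$ functions of two variables without flat points. Examples show that the curve cannot be replaced by a surface and that, for $p\ge3$, one derivative fewer is not enough.
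\end{abstract}

\section{Introduction}
The subject of this paper is the composite problem
\begin{equation}\label{problem}
\min_{x\in\cl C}\quad\Psi(x):=f(x)+g(x),
\end{equation}
in which $C\subset\RR^n$ is nonempty, open and convex, $f$ is continuously differentiable on $C$ but possibly nonconvex, and $g$ is convex and finite on $C$. Regularized estimation, image reconstruction and phase retrieval all lead to problems of this type.

Bolte et al.~\cite{BSTV} analyzed the Bregman proximal gradient algorithm for~\eqref{problem} without a globally Lipschitz gradient. Takahashi and Takeda~\cite{TT} simplified its subproblem by keeping only the quadratic part of the Bregman distance. Fujiki, Takahashi and Takeda~\cite{FTT} combined this approximation with a line search modeled on that of Bonettini et al.~\cite{BLPPR}, and called the resulting method ABPG-VMA. Their main theorem states that the iterates have finite length and converge to a stationary point if $\Psi$ is a level-bounded Kurdyka--\L{}ojasiewicz (KL) function and all accumulation points lie in $C$.

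The KL property underlies the general theory of descent methods~\cite{ABS} and the subsequent work on variable Bregman distances~\cite{ACCPS,VBPG}. The analyses of Chen and So~\cite{CS} and Chen et al.~\cite{CFS}, which treat kernels that are singular at the boundary, also rest on inequalities of KL type. The property is usually verified through definability in an o-minimal structure~\cite{Kurdyka}. Outside that setting it is fragile. It requires a concave desingularizing function and forbids nearby stationary values from accumulating from above, and either requirement can fail for a $\CC^\infty$ function of one variable.

Several alternatives have been studied. Bolte et al.~\cite{BDLM} characterized the KL inequality without concavity, on an interval free of stationary values, by the integrability of the reciprocal of the least slope on each level set. Nonconcave desingularizing functions have been used for gradient flows~\cite{HM} and for the exact proximal point method~\cite{BDLM,DMP}. Luo and Tseng~\cite{LT} assumed an error bound with respect to the stationary set together with separated stationary values, but these hypotheses imply the KL property~\cite{LP}. Hale and Raugel~\cite{HR} and Brunovsk\'y and Pol\'a\v{c}ik~\cite{BP} proved convergence without analyticity for smooth dynamical systems with a one-dimensional center direction; see also~\cite{HJ}. Their results do not apply to ABPG-VMA, whose iteration map is discontinuous.

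We improve the theorem of~\cite{FTT} in two steps. First, Theorem~\ref{thm:global} replaces the KL property by the integrability condition of~\cite{BDLM}, now with stationary values allowed. We call this condition the talweg property. It is needed at only one accumulation point in $C$, and level-boundedness is not required. Second, Theorem~\ref{thm:curve} derives the talweg property from an inequality
\[
\dist(x,\Gamma)^p\le\kappa\dist(0,\partial\Psi(x)),
\]
where $\Gamma$ is a rectifiable curve. Apart from smoothness, nothing is assumed about the behavior of $\Psi$ along $\Gamma$. Together, the two theorems give finite length, with no KL assumption, in each of the following cases (Corollary~\ref{cor:classes}):
\begin{itemize}
\item $\Psi$ becomes strongly convex after a rank-one quadratic is added, where $g$ is an arbitrary convex function;
\item $\Psi$ is $\CC^2$ and its Hessian has rank at least $n-1$;
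\item $\Psi$ is $\CC^\infty$ and has finite Milnor number on some hyperplane. For $n=2$, this says only that $\Psi$ is not flat.
\end{itemize}
To our knowledge, Theorem~\ref{thm:curve} is new even for $g\equiv0$. Its proof combines Yomdin's polynomial approximation of nearly critical sets~\cite{Yomdin,YC} with a multiscale argument along $\Gamma$. It is related to the theorem of Bates and Norton~\cite{BN} on the gaps between critical values of a function of one variable.

Section~\ref{sec:prelim} collects definitions and quoted results, and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:conv} contains the convergence analysis. Section~\ref{sec:ex} gives problems without the KL property and shows the limits of the results. Section~\ref{sec:concl} concludes.

\paragraph{Notation}
We write $B(x,r)$ for the closed Euclidean ball, $[x,u]$ for a segment, and $|V|$ for the Lebesgue measure of $V\subset\RR$. A function is $\CC^{p,1}$ if it is $\CC^p$ with locally Lipschitz derivatives of order $p$. A rectifiable curve is a Lipschitz image of a compact interval. We use the conventions $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$.

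\section{Preliminaries}\label{sec:prelim}
\subsection{Subdifferentials}
On $C$, the function $\Psi$ is locally Lipschitz, and its regular and limiting subdifferentials both equal $\partial\Psi=\nabla f+\partial g$~\cite[Exercise 8.8 and Proposition 8.12]{RW}. The \emph{slope}
\[
\slope(x):=\dist(0,\partial\Psi(x))
\]
is finite and lower semicontinuous on $C$. A point $x\in C$ is \emph{stationary} if $\slope(x)=0$. If $\nabla f$ is $L$-Lipschitz on a convex set $S\subset C$, then the convexity of $g$ gives
\begin{equation}\label{weak}
\Psi(u)\ge\Psi(x)-\slope(x)\|u-x\|-\tfrac L2\|u-x\|^2\qquad(x,u\in S).
\end{equation}

\subsection{Kurdyka--\L{}ojasiewicz Property and Talweg Property}
\begin{definition}[KL property]
The function $\Psi$ has the \emph{KL property} at $\bar x$ if there are $\nu>0$ and a continuous concave function $\psi:[0,\nu)\to[0,\infty)$, which vanishes at $0$ and is $\CC^1$ with $\psi'>0$ on $(0,\nu)$, such that
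\[
\psi'(\Psi(x)-\Psi(\bar x))\,\slope(x)\ge1
\]
for all $x$ near $\bar x$ with $0<\Psi(x)-\Psi(\bar x)<\nu$.
\end{definition}

For a compact set $U\subset C$ and $v\in\RR$, let
\[
\rho_U(v):=\inf\{\slope(x)\mid x\in U,\ \Psi(x)=v\}.
\]
The infimum is attained when it is finite. Hence $\{\rho_U\le c\}=\Psi(U\cap\{\slope\le c\})$ is compact for each $c\in\RR$, and $\rho_U$ is measurable.

\begin{definition}[Talweg property, cf.~\cite{BDLM}]
The function $\Psi$ has the \emph{talweg property} at $\bar x\in C$ if there are a closed ball $U\subset C$ centered at $\bar x$ and $\nu>0$ such that
\[
\int_{\Psi(\bar x)}^{\Psi(\bar x)+\nu}\frac{dv}{\rho_U(v)}<\infty.
\]
\end{definition}

The KL property implies the talweg property, because it gives $1/\rho_U(v)\le\psi'(v-\Psi(\bar x))$ for small $U$. The converse is false (Example~\ref{ex:nonKL}).

\subsection{Definable Sets}
``Definable'' refers to a fixed o-minimal structure on the real field~\cite{vdD}, for instance the semialgebraic sets. The following fact is known; see~\cite[Chapter 4]{YC} for the semialgebraic case.

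\begin{lemma}[Uniform bounds]\label{lem:omin}
For every definable family $\{S_\tau\}$ of bounded subsets of $\RR^n$, there is $N_0$ with the following property. Each $S_\tau$ has at most $N_0$ connected components, and any two points of one component are joined in $S_\tau$ by a path of length at most $N_0\diam S_\tau$.
\end{lemma}
\begin{proof}
We use the triangulation and trivialization theorems~\cite[Chapters 8 and 9]{vdD}. They split the parameter set into finitely many definable pieces. Over each piece, $S_\tau$ is the image of a fixed union of open simplices of a finite complex under a homeomorphism that is definable jointly with $\tau$. This bounds the number of components.

Within a component of the fixed set, any two points are joined, through barycenters, by a polygonal path with a bounded number of segments. The images of these paths form a definable family. Their coordinate functions therefore have a uniformly bounded number of intervals of monotonicity, which bounds the length.
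\end{proof}

\subsection{Smooth Germs}
Let $\mathcal E_n$ be the ring of germs at $0$ of $\CC^\infty$ functions on $\RR^n$. The \emph{Milnor number} of $F\in\mathcal E_n$ is $\dim_\RR\mathcal E_n/(\partial_1F,\dots,\partial_nF)$. The next two results are used only in Corollary~\ref{cor:classes}(iii).

\begin{lemma}[Malgrange preparation theorem {\cite[Chapter IV]{GG}}]\label{lem:malgrange}
Let $G:(\RR^n,0)\to(\RR^n,0)$ be a $\CC^\infty$ germ with $\mu:=\dim_\RR\mathcal E_n/(G_1,\dots,G_n)<\infty$. Then $\mathcal E_n$ is generated by $\mu$ elements as a module over $\{a\circ G\mid a\in\mathcal E_n\}$.
\end{lemma}

\begin{lemma}[Regularity of roots~\cite{PR}]\label{lem:roots}
Consider a monic polynomial whose coefficients are $\CC^\infty$ functions on a compact interval. Its complex roots, counted with multiplicity, can be parametrized by absolutely continuous functions on that interval.
\end{lemma}

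\section{Approximate Bregman Proximal Gradient Algorithm with Variable Metric Armijo Line Search}\label{sec:alg}
Fix a kernel $\phi$ and parameters $\lambda>0$, $c_1,\eta\in(0,1)$, $\delta>1$ and $t_{\max}\in[1,\infty)$. The following conditions are in force from now on. All of them are among the hypotheses of~\cite{FTT}.

\begin{assumption}\label{asmp:basic}\quad
\begin{enumerate}
\item $\phi$ is $\CC^2$ on $C$, and $\nabla^2\phi\succeq\sigma I$ for some $\sigma>0$.
\item $\nabla f$ is Lipschitz on compact subsets of $C$.
\item $g$ is proper, lower semicontinuous and convex, and $C\subset\dom g$.
\item For each $x\in C$, the point $T(x)$ in~\eqref{subproblem} lies in $C$.
\end{enumerate}
\end{assumption}

\subsection{Search Direction}
For $x\in C$, put $H(x):=\lambda^{-1}\nabla^2\phi(x)$ and
\begin{equation}\label{subproblem}
T(x):=\argmin_{u\in\cl C}\Big\{\langle\nabla f(x),u-x\rangle+g(u)+\tfrac12\langle H(x)(u-x),u-x\rangle\Big\}.
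\end{equation}
The minimizer exists and is unique by strong convexity. The search direction is $d(x):=T(x)-x$. Since $T(x)\in C$, the optimality condition reads
\begin{equation}\label{opt}
\xi(x):=-\nabla f(x)-H(x)d(x)\in\partial g(T(x)).
\end{equation}
In particular, $x$ is stationary if $d(x)=0$. With $d=d(x)$, condition~\eqref{opt} gives $g(x+d)-g(x)\le\langle\xi(x),d\rangle$, and hence
\begin{equation}\label{Delta}
\Delta(x):=\langle\nabla f(x),d\rangle+g(x+d)-g(x)+\tfrac12\langle H(x)d,d\rangle\le-\frac{\sigma}{2\lambda}\|d\|^2.
\end{equation}

\subsection{Variable Metric Armijo Line Search}
Let $d=d(x)\ne0$. A step-size $t$ is \emph{accepted} if
\[
x+td\in C\quad\text{and}\quad\Psi(x+td)<\Psi(x)+c_1t\Delta(x).
\]
One iteration $x\mapsto x^+$ of ABPG-VMA~\cite{FTT} proceeds as follows.
\begin{enumerate}[label=\arabic*.]
\item If $t=1$ is rejected, let $t$ be the first accepted number among $\eta,\eta^2,\dots$.
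\item If $t=1$ is accepted, replace $t$ by $\min\{\delta t,t_{\max}\}$ as long as $t<t_{\max}$ and the new value is accepted.
\item Set $x^+=T(x)$ if $\Psi(T(x))<\Psi(x+td)$, and $x^+=x+td$ otherwise.
\end{enumerate}
If $d(x)=0$, we set $x^+=x$. Given $x^0\in C$, we write $x^{k+1}=(x^k)^+$, $y^k=T(x^k)$ and $d^k=d(x^k)$.

\section{Convergence Analysis}\label{sec:conv}
\subsection{Properties of the Algorithm}
Parts (i) and (ii) of the next lemma are local forms of estimates in~\cite{FTT}. Parts (iii) and (iv) will take over the role of the concavity of $\psi$.

\begin{lemma}[Basic estimates]\label{lem:basic}
Let $U\subset C$ be compact and convex. There are $\alpha,\beta,b>0$ such that the following hold for all $x\in U$.
\begin{enumerate}
\item The restriction of $T$ to $U$ is continuous at $x$.
\item The line search terminates, $\|x^+-x\|\le t_{\max}\|d(x)\|$, and $\Psi(x)-\Psi(x^+)\ge\alpha\|d(x)\|^2$.
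\item If $x^+\in U$, then $\slope(T(u))\le b\|d(x)\|$ for every $u\in[x,x^+]$.
\item If $x^+\in U$, then $\Psi(x^+)\le\Psi(T(x))\le\Psi(x^+)+\beta\|d(x)\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $u\in U$. By monotonicity of $\partial g$, we have $\langle\xi(u)-\xi(x),T(u)-T(x)\rangle\ge0$. Moreover,
\[
\xi(u)-\xi(x)=\nabla f(x)-\nabla f(u)-H(u)(T(u)-T(x))+H(u)(u-x)-(H(u)-H(x))d(x).
\]
It follows that
\begin{equation}\label{cont}
\frac\sigma\lambda\|T(u)-T(x)\|\le\|\nabla f(u)-\nabla f(x)\|+\|H(u)\|\|u-x\|+\|H(u)-H(x)\|\|d(x)\|,
\end{equation}
which proves (i).

Thus $S:=\conv(U\cup T(U))$ is a compact subset of $C$. Let $L>0$ be a Lipschitz constant of $\nabla f$ on $S$, and let $L_H:=\max_U\|H\|$. The remaining claims are trivial when $d:=d(x)$ vanishes, so assume $d\ne0$.

(ii) For $0<t\le\hat t:=\min\{1,\sigma/(\lambda L)\}$, the descent lemma and the convexity of $g$ give
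\[
\Psi(x+td)-\Psi(x)\le t\Delta(x)-\tfrac t2\langle H(x)d,d\rangle+\tfrac L2t^2\|d\|^2\le t\Delta(x)<c_1t\Delta(x).
\]
So the line search returns a step-size in $[\eta\hat t,t_{\max}]$. By~\eqref{Delta} and Step 3, the claim holds with $\alpha=c_1\eta\hat t\sigma/(2\lambda)$.

(iii) The vector $\nabla f(T(u))+\xi(u)$ belongs to $\partial\Psi(T(u))$ and has norm at most $(L+L_H)\|d(u)\|$. Furthermore,
\[
\|d(u)\|\le\|d\|+\|u-x\|+\|T(u)-T(x)\|.
\]
Since $\|u-x\|\le t_{\max}\|d\|$, inequality~\eqref{cont} bounds the right-hand side by a constant multiple of $\|d\|$.

(iv) The first inequality follows from Step 3. For the second, apply~\eqref{weak} at the point $T(x)$ with $u=x^+$. Since $\|x^+-T(x)\|\le t_{\max}\|d\|$, we may take $\beta=bt_{\max}+Lt_{\max}^2/2$.
\end{proof}

We next bound the length of the sequence by an integral over the levels that it crosses. When $g$ is nonsmooth, the slope can be large on the segment $[x^k,x^{k+1}]$. We therefore use the image of this segment under $T$, on which the slope is small.

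\begin{proposition}[Length estimate]\label{prop:length}
Let $B\subset U\subset C$ be compact convex sets with $T(B)\subset U$. There is $c>0$, independent of $x^0$, such that
\[
\sum_{k=k_0}^{l}\|d^k\|\le c\left(\sqrt{\Psi(x^{k_0})-\Psi(x^{l+1})}+\int_{\Psi(x^{l+1})}^{\Psi(x^{k_0})}\frac{dv}{\rho_U(v)}\right)
\]
whenever $x^{k_0},\dots,x^l\in B$.
\end{proposition}
\begin{proof}
Take $\alpha,\beta,b$ from Lemma~\ref{lem:basic}. Put $\omega=\alpha/(2\beta)$ and fix an integer $M\ge16/\omega^2$. Write
\[
a_k=\|d^k\|,\qquad F_k=\Psi(x^k),\qquad A_k=\sum_{i=k-1}^{k+M}a_i,\qquad I_k=\int_{F_{k+1}}^{F_k}\frac{dv}{\rho_U(v)}.
\]
We claim that, for $k_0<k\le l-M-1$,
\begin{equation}\label{onestep}
a_k\le\frac{a_{k+M}}4+\frac{A_k}{4(M+2)}+\frac{2b(M+2)}{\alpha}I_k.
\end{equation}
We may assume $a_k>0$, and we distinguish two cases.

Suppose first that $\Psi(y^j)>F_k-\frac\alpha2a_k^2$ for all $j=k,\dots,k+M$. Lemma~\ref{lem:basic}(ii) and (iv) give
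\[
\Psi(y^j)\le F_k-\alpha\sum_{i=k}^ja_i^2+\beta a_j^2.
\]
Hence $a_j^2\ge\omega\sum_{i=k}^ja_i^2$ for all these $j$. In particular, $a_j^2\ge\omega a_k^2$. Inserting this into the inequality for $j=k+M$, we obtain $a_{k+M}^2\ge\omega^2Ma_k^2\ge16a_k^2$, so~\eqref{onestep} holds.

Suppose next that $\Psi(y^j)\le F_k-\frac\alpha2a_k^2$ for some $j\in\{k,\dots,k+M\}$. By Lemma~\ref{lem:basic}(iv), we also have $\Psi(y^{k-1})\ge F_k$. The function $\Psi\circ T$ is continuous on the polygonal path through $x^{k-1},\dots,x^j$, which lies in $B$. On this path it therefore takes every value in
\[
J:=[F_k-\tfrac\alpha2a_k^2,\,F_k]\subset[F_{k+1},F_k].
\]
Since $T(B)\subset U$, Lemma~\ref{lem:basic}(iii) shows that $\rho_U\le bA_k$ on $J$. Thus $a_k^2\le(2b/\alpha)A_kI_k$, and~\eqref{onestep} follows from the arithmetic--geometric mean inequality.

Now let $\Sigma=\sum_{k=k_0}^la_k$. When~\eqref{onestep} is summed over $k$, each of the first two terms on the right contributes at most $\Sigma/4$. At most $M+2$ indices are not covered by~\eqref{onestep}. Each of them satisfies $\alpha a_k^2\le F_{k_0}-F_{l+1}$. Therefore
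\[
\Sigma\le\frac\Sigma2+\frac{2b(M+2)}\alpha\int_{F_{l+1}}^{F_{k_0}}\frac{dv}{\rho_U(v)}+(M+2)\sqrt{\frac{F_{k_0}-F_{l+1}}\alpha},
\]
which proves the proposition.
\end{proof}

\subsection{Global Subsequential Convergence}
The subsequential convergence theorem of~\cite{FTT} has the following local form.

\begin{lemma}\label{lem:subseq}
Every accumulation point $\bar x\in C$ of $\{x^k\}$ satisfies $T(\bar x)=\bar x$ and is stationary. Moreover, $\Psi(x^k)\downarrow\Psi(\bar x)$.
\end{lemma}
\begin{proof}
The values $\Psi(x^k)$ are nonincreasing and $\Psi$ is continuous at $\bar x$, so they converge to $\Psi(\bar x)$. Apply Lemma~\ref{lem:basic} on a ball around $\bar x$. By (ii), $d^k\to0$ along any subsequence converging to $\bar x$. By (i), $d(\bar x)=0$.
\end{proof}

\subsection{Global Convergence}
\begin{theorem}[Global convergence]\label{thm:global}
Suppose that Assumption~\ref{asmp:basic} holds. Let $\{x^k\}$ be generated by ABPG-VMA, and suppose that it has an accumulation point $\bar x\in C$ at which $\Psi$ has the talweg property. Then $\bar x$ is stationary, $x^k\to\bar x$, and
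\[
\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty,\qquad\min_{j\le k}\slope(y^j)=o(1/k).
\]
\end{theorem}
\begin{proof}
Let $U$ be the ball in the talweg property, and put $\zeta=\Psi(\bar x)$. By Lemma~\ref{lem:subseq} and the continuity of $T$, there is $r>0$ such that $B:=B(\bar x,2r)$ satisfies $B\subset U$ and $T(B)\subset U$. Take $c$ from Proposition~\ref{prop:length}. Since $\Psi(x^k)\downarrow\zeta$, we can choose $k_0$ with $\|x^{k_0}-\bar x\|\le r$ and
\[
c\left(\sqrt{\Psi(x^{k_0})-\zeta}+\int_\zeta^{\Psi(x^{k_0})}\frac{dv}{\rho_U(v)}\right)\le\frac r{t_{\max}}.
\]
We now use the usual trapping argument~\cite{AMA,ABS}. If $x^{k_0},\dots,x^l\in B$, then Proposition~\ref{prop:length} gives
\[
\sum_{k=k_0}^l\|x^{k+1}-x^k\|\le t_{\max}\sum_{k=k_0}^l\|d^k\|\le r,
\]
so $x^{l+1}\in B$. By induction, these inequalities hold for every $l\ge k_0$. The sequence thus has finite length and converges to $\bar x$. Finally, $\sum_k\slope(y^k)<\infty$ by Lemma~\ref{lem:basic}(iii). The sum over $k/2\le j\le k$ therefore tends to zero, which gives the last claim.
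\end{proof}

Under the hypotheses of the global convergence theorem of~\cite{FTT}, the sequence has an accumulation point in $C$ at which the KL property holds. That theorem is therefore a special case of Theorem~\ref{thm:global}.

\subsection{Error Bounds with Respect to a Curve}
We now give a condition that implies the talweg property but not the KL property.

\begin{definition}[Curve error bound]\label{def:curve}
The function $\Psi$ satisfies a \emph{curve error bound} at $\bar x\in C$ if there are a closed ball $U\subset C$ centered at $\bar x$, an integer $p\ge1$, a constant $\kappa>0$ and a finite union $\Gamma$ of rectifiable curves such that the following hold.
\begin{enumerate}
\item $\dist(x,\Gamma)^p\le\kappa\,\slope(x)$ for all $x\in U$.
\item If $p\ge2$, then $\Psi=f_0+g_0$ on an open ball containing $U$, where $f_0$ is $\CC^{p,1}$ and $g_0$ is finite, convex and definable.
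\end{enumerate}
\end{definition}

The function $f_0$ need not be definable. For $p=1$, no regularity beyond Assumption~\ref{asmp:basic} is required.

For $x,z\in U$, define
\[
r_z(x):=\max\{\|x-z\|,\ \slope(x)^{1/p}\}.
\]
The next lemma says that, seen from $z$, the nearly stationary values form boundedly many clusters. The points in it may belong to very different scales $r_z$, and this is essential.

\begin{lemma}[Few clusters of values]\label{lem:cluster}
Under Definition~\ref{def:curve}(ii), there are an integer $N\ge1$ and $K>0$ with the following property. For all $z,x_0,\dots,x_N\in U$, there are $i\ne j$ such that
\[
|\Psi(x_i)-\Psi(x_j)|\le K\max\{r_z(x_i),r_z(x_j)\}^{p+1}.
\]
\end{lemma}
\begin{proof}
For $p=1$, inequality~\eqref{weak} gives the claim with $N=1$ and $K=2+2L$, where $L$ is a Lipschitz constant of $\nabla f$ on $U$.

Let $p\ge2$, and let $P$ be the Taylor polynomial of $f_0$ of degree $p$ at $z$. There is $M_0$, independent of $z$, such that
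\begin{equation}\label{taylor}
|f_0(x)-P(x)|\le M_0\|x-z\|^{p+1},\qquad\|\nabla f_0(x)-\nabla P(x)\|\le M_0\|x-z\|^p
\end{equation}
on $U$. Put $\Phi=P+g_0$ and
\[
\tilde r(x)=\max\{\|x-z\|,\ |\partial\Phi|(x)^{1/p}\},\qquad S(R)=\{x\in U\mid\tilde r(x)\le R\}.
\]
Then $\tilde r\le(1+M_0)r_z$. The function $\tilde r$ is bounded and lower semicontinuous on $U$, so each $S(R)$ is compact.

Regard $z$, $R$ and the coefficients of $P$ as free parameters. The sets $S(R)$ then form a definable family, and so do the sets of local minimum values of $\tilde r$ on $U$. A real function on $U$ has at most countably many local minimum values, so each of the latter sets consists of finitely many points. By Lemma~\ref{lem:omin}, there is $N_0$, independent of all parameters, such that:
\begin{itemize}
\item $\tilde r$ has at most $N_0$ local minimum values;
\item $S(R)$ has at most $N_0$ components;
\item any two points of one component are joined in $S(R)$ by a path of length at most $2N_0R$.
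\end{itemize}

Parametrize such a path $\pi$ by arc length. For almost every $s$, both $\pi$ and $\Phi\circ\pi$ are differentiable at $s$. Every $w\in\partial\Phi(\pi(s))$ is a regular subgradient. Taking increments of both signs, we get $(\Phi\circ\pi)'(s)=\langle w,\pi'(s)\rangle$, and so $|(\Phi\circ\pi)'(s)|\le R^p$. Hence $\Phi$ oscillates by at most $2N_0R^{p+1}$ on each component of $S(R)$.

For each $i$, let $Z_i$ be the component of $S(\tilde r(x_i))$ containing $x_i$, and let $x_i'$ minimize $\tilde r$ on $Z_i$. The other components are closed and finite in number, and $\tilde r>\tilde r(x_i)$ outside $S(\tilde r(x_i))$. Thus $x_i'$ is a local minimizer of $\tilde r$ on $U$. Label $i$ by the value $\tilde r(x_i')$ together with the component of $S(\tilde r(x_i'))$ containing $x_i'$.

There are at most $N:=N_0^2$ labels, so two indices $i\ne j$ share one. Then $x_i$ and $x_j$ lie in the same component of $S(R)$ for $R=\max\{\tilde r(x_i),\tilde r(x_j)\}$. By~\eqref{taylor}, the claim holds with $K=2N_0(1+M_0)^{p+1}+2M_0$.
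\end{proof}

\begin{theorem}[Talweg property from a curve error bound]\label{thm:curve}
Suppose that Assumption~\ref{asmp:basic}(ii) and (iii) hold and that $\Psi$ satisfies a curve error bound at $\bar x$ with ball $U$. Then
\[
\int_\RR\frac{dv}{\rho_U(v)}<\infty.
\]
In particular, $\Psi$ has the talweg property at $\bar x$.
\end{theorem}
\begin{proof}
Multiplying $\Psi$ by $\kappa$ does not change the integral, so we assume $\kappa=1$. Join the curves in $\Gamma$ by segments and project the result onto $U$. This does not increase the distance from any point of $U$. We may thus assume that $\Gamma=\gamma([0,\Lambda])\subset U$, where $\gamma$ is $1$-Lipschitz.

Let $V(h)=\{v\mid\rho_U(v)\le h^p\}$. We have the pointwise bound
\[
\frac1{\rho_U}\le\mathbf 1_{\Psi(U)}+2^p\sum_{h\in\{1,1/2,1/4,\dots\}}h^{-p}\,\mathbf 1_{V(h)}.
\]
It therefore suffices to bound $\sum_hh^{-p}|V(h)|$, where $h$ runs over $1,1/2,\dots,\varepsilon$, by a constant independent of the dyadic number $\varepsilon\le1$. Fix $\varepsilon$.

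\medskip\noindent\emph{Step 1: nodes.}
Let $Q=\lceil\Lambda/\varepsilon\rceil$. For $i=0,\dots,Q$, put
\[
z_i=\gamma(\min\{i\varepsilon,\Lambda\}),\qquad R_i(x)=\max\{\varepsilon,r_{z_i}(x)\}.
\]
Then
\begin{equation}\label{lip}
|R_i(x)-R_j(x)|\le\varepsilon|i-j|.
\end{equation}
Take $N,K$ from Lemma~\ref{lem:cluster} and put $K_1=2^{p+1}K$. We claim that for each $i$ there is a set $\mathcal N_i\subset U$ of at most $N$ points such that every $x\in U$ has a \emph{representative} $x'\in\mathcal N_i$ with
\begin{equation}\label{rep}
R_i(x')\le2R_i(x),\qquad|\Psi(x')-\Psi(x)|\le K_1R_i(x)^{p+1}.
\end{equation}

We select the points one at a time. Call $x$ \emph{free} if the second inequality in~\eqref{rep} fails for every point $x'$ selected so far. While free points exist, select one whose value of $R_i$ is at most twice the infimum over all free points. This is possible because $R_i\ge\varepsilon$. If $x$ is selected after $x'$, then $R_i(x')\le2R_i(x)$, and so
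\[
|\Psi(x')-\Psi(x)|>K(2R_i(x))^{p+1}\ge K\max\{r_{z_i}(x),r_{z_i}(x')\}^{p+1}.
\]
By Lemma~\ref{lem:cluster}, the selection ends after at most $N$ points. For any $x\in U$, the selected point at which $x$ ceases to be free satisfies~\eqref{rep}. This proves the claim.

A \emph{node} is a pair $e=(i,x')$ with $x'\in\mathcal N_i$. It has index $i$, value $\Psi(x')$, radius $R(e)=R_i(x')$ and mass $\varepsilon R(e)^p$. There are at most $N(Q+1)\le N(\Lambda+2)/\varepsilon$ nodes.

\medskip\noindent\emph{Step 2: following a value along the curve.}
Let $D=4^{p+2}K_1$. For dyadic $h\in[\varepsilon,1]$ and $v\in V(h)$, put
\[
W(v)=[v-Dh^{p+1},\,v+Dh^{p+1}].
\]
We show that at least one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item The nodes with value in $W(v)$ and radius at most $8h$ have total mass at least $2^{-p}h^{p+1}$.
\item Some node of index $Q$ has its value in $W(v)$.
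\end{enumerate}

We construct a sequence of states $(i,x,r)$ in which $R_i(x)\le r$ and $r/\varepsilon\in\{1,2,4,\dots\}$. To start, choose $x\in U$ with $\Psi(x)=v$ and $\slope(x)\le h^p$. The error bound gives $\dist(x,\Gamma)\le h$. Hence $R_i(x)\le2h$ for some $i$, and the first state is $(i,x,2h)$. We also keep a counter $E$, which is initially $0$.

At a state $(i,x,r)$, we stop if $E\ge h^{p+1}$ or $i+r/\varepsilon\ge Q$. Otherwise, for $j=i+1,\dots,i+r/\varepsilon$, let $e_j=(j,x_j')$ be a node representing $x$, and make one of two moves.
\begin{itemize}
\item \emph{Contraction.} If $R(e_j)\le r/2$ for some $j$, pass to $(j,x_j',r/2)$.
\item \emph{Expansion.} Otherwise, mark all the nodes $e_j$, add $r^{p+1}$ to $E$, and pass to $(i+r/\varepsilon,x,2r)$.
\end{itemize}
A contraction produces a valid state because $r/2\ge R(e_j)\ge\varepsilon$. An expansion does so by~\eqref{lip}. The index increases strictly, so the process stops, and no node is marked twice. An expansion marks $r/\varepsilon$ nodes of radius greater than $r/2$. The total marked mass is therefore at least $2^{-p}E$.

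Consider any state $(i,x,r)$ at which $E<h^{p+1}$. All earlier expansions started from radii smaller than $h$, so $r\le2h$. Let $E'$ be the sum of the $(p+1)$th powers of the radii from which the earlier contractions started. Adding up the changes in $r^{p+1}$, we find
\[
0\le r^{p+1}=(2h)^{p+1}+(2^{p+1}-1)E-(1-2^{-p-1})E'.
\]
Hence $E'\le2(2h)^{p+1}+2^{p+1}E\le3(2h)^{p+1}$.

Only contractions change the point $x$. By~\eqref{lip} and~\eqref{rep}, a contraction from radius $r'$ changes $\Psi(x)$ by at most $K_1(2r')^{p+1}$. Consequently,
\[
|\Psi(x)-v|\le2^{p+1}K_1E'\le3K_1(4h)^{p+1}.
\]
For any index $j$ with $i\le j\le\min\{Q,i+r/\varepsilon\}$, we have $R_j(x)\le2r\le4h$. By~\eqref{rep}, a node of index $j$ representing $x$ has radius at most $8h$. Its value differs from $v$ by at most $4K_1(4h)^{p+1}=Dh^{p+1}$.

Moves are made only from states with $E<h^{p+1}$, so these bounds apply to every marked node. If the process stops with $E\ge h^{p+1}$, then (a) holds. Otherwise they apply to $j=Q$ at the last state, and (b) holds.

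\medskip\noindent\emph{Step 3: summation over the scales.}
Choose a maximal set of points $v_1,\dots,v_m\in V(h)$ whose pairwise distances exceed $2Dh^{p+1}$. By maximality, $|V(h)|\le4Dh^{p+1}m$. The intervals $W(v_1),\dots,W(v_m)$ are disjoint, so Step 2 gives
\[
m\le N+2^ph^{-p-1}\sum_{e:\,R(e)\le8h}\varepsilon R(e)^p.
\]
Therefore
\[
h^{-p}|V(h)|\le4D\Big(Nh+2^p\varepsilon\sum_{e:\,R(e)\le8h}\big(R(e)/h\big)^p\Big).
\]
For a fixed node $e$, the sum of $(R(e)/h)^p$ over dyadic $h\ge R(e)/8$ is at most $2\cdot8^p$. Using the bound on the number of nodes, we conclude that
\[
\sum_hh^{-p}|V(h)|\le8DN\big(1+16^p(\Lambda+2)\big).
\]
The right-hand side does not depend on $\varepsilon$, and the proof is complete.
\end{proof}

\subsection{Convergence without the KL Property}
\begin{corollary}\label{cor:classes}
Suppose that Assumption~\ref{asmp:basic} holds, and let $\bar x\in C$ be stationary. Each of the following conditions implies a curve error bound at $\bar x$.
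\begin{enumerate}
\item For some $a\in\RR^n$, the function $\Psi+\frac12\langle a,\cdot\rangle^2$ is strongly convex near $\bar x$. This holds for every $g$ if $f$ is $\CC^2$ and $\nabla^2f(\bar x)$ has at least $n-1$ positive eigenvalues.
\item $\Psi$ is $\CC^2$ near $\bar x$, and $\nabla^2\Psi(\bar x)$ has rank at least $n-1$.
\item $\Psi$ is $\CC^\infty$ near $\bar x$, and its restriction to some hyperplane through $\bar x$ has finite Milnor number at $\bar x$. For $n=2$, such a hyperplane exists whenever some partial derivative of $\Psi$ of positive order is nonzero at $\bar x$.
\end{enumerate}
Consequently, if a sequence generated by ABPG-VMA has an accumulation point in $C$ satisfying one of these conditions, then it has finite length and converges to that point.
\end{corollary}
\begin{proof}
For $n=1$ we can take $\Gamma=U$ and $p=1$, so let $n\ge2$.

(i) Let $\Phi=\Psi+\frac12\langle a,\cdot\rangle^2$ be $\mu$-strongly convex on a ball $U$ around $\bar x$. Let $\gamma(s)$ minimize $\Phi-s\langle a,\cdot\rangle$ over $U$. The map $\gamma$ is Lipschitz with constant $\|a\|/\mu$.

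Given $x\in U$, put $s=\langle a,x\rangle$. Every $w\in\partial\Psi(x)$ is then a subgradient at $x$ of $\Phi-s\langle a,\cdot\rangle$ restricted to $U$. Hence $\mu\|x-\gamma(s)\|\le\|w\|$. Since $s$ ranges over a compact interval, this is a curve error bound with $p=1$. For the second assertion, take $a$ to be a large multiple of an eigenvector for the least eigenvalue of $\nabla^2f(\bar x)$.

(ii) Choose orthonormal coordinates $(s,z)\in\RR\times\RR^{n-1}$, centered at $\bar x$, in which $\nabla^2_{zz}\Psi(0)$ is invertible. Then
\[
G(s,z):=(s,\nabla_z\Psi(s,z))
\]
is a local $\CC^1$ diffeomorphism fixing $0$. For $x=(s,z)$ near $0$, we have $\|x-G^{-1}(s,0)\|\le\kappa\|\nabla_z\Psi(x)\|$, where $\kappa$ is a Lipschitz constant of $G^{-1}$. Take $p=1$ and the curve $s\mapsto G^{-1}(s,0)$.

(iii) Choose orthonormal coordinates centered at $\bar x$ in which the hyperplane is $\{s=0\}$, and define $G$ as in (ii). The dimension $\mu$ of $\mathcal E_n/(G_1,\dots,G_n)$ equals the Milnor number of $\Psi(0,\cdot)$. By Lemma~\ref{lem:malgrange} and the Cayley--Hamilton theorem, each coordinate $z_j$ satisfies an identity
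\[
z_j^\mu+\sum_{l=1}^\mu a_{jl}(G(s,z))\,z_j^{\mu-l}=0
\]
near $0$, with $\CC^\infty$ functions $a_{jl}$.

Let $\zeta_{j1}(s),\dots,\zeta_{j\mu}(s)$ be the roots of $Z^\mu+\sum_la_{jl}(s,0)Z^{\mu-l}$ on a small compact interval around $0$. By Lemma~\ref{lem:roots}, we can choose them absolutely continuous. Since the $a_{jl}$ are locally Lipschitz, there is a constant $c$ such that, near $0$,
\[
\min_l|z_j-\operatorname{Re}\zeta_{jl}(s)|^\mu\le\prod_{l=1}^\mu|z_j-\zeta_{jl}(s)|\le c\|\nabla_z\Psi(s,z)\|.
\]
Let $\Gamma$ be the union of the $\mu^{n-1}$ rectifiable curves
\[
s\mapsto\big(s,\operatorname{Re}\zeta_{1l_1}(s),\dots,\operatorname{Re}\zeta_{n-1,l_{n-1}}(s)\big).
\]
Definition~\ref{def:curve} then holds with $p=\mu$, $f_0=\Psi$ and $g_0=0$. If $n=2$ and some derivative of positive order is nonzero, then $\Psi-\Psi(\bar x)$ vanishes to finite order on some line through $\bar x$. The Milnor number on that line is finite.

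The last statement follows from Lemma~\ref{lem:subseq} and Theorems~\ref{thm:global} and~\ref{thm:curve}.
\end{proof}

Theorem~\ref{thm:curve} controls the levels on both sides of a stationary value. It therefore also yields a rate that is uniform in the initial point. Uniform length bounds for the gradient method on definable functions were obtained by Josz~\cite{Josz}.

\begin{theorem}[Uniform convergence rate]\label{thm:rate}
Suppose that Assumption~\ref{asmp:basic} holds and that $\Psi$ satisfies a curve error bound at every stationary point. Suppose also that a sublevel set $X=\{x\in C\mid\Psi(x)\le\zeta_0\}$ is contained in a compact subset of $C$. Then there is $c>0$ such that, for all $x^0\in X$ and $k\ge1$,
\[
\sum_{j=0}^\infty\|x^{j+1}-x^j\|\le c,\qquad\min_{j<k}\slope(y^j)\le\frac ck.
\]
\end{theorem}
\begin{proof}
Choose a compact convex set $B$ with $X\subset B\subset C$, and let $U=\conv(B\cup T(B))$. Every point of $U$ is the center of a ball $U'$ with $\int_\RR dv/\rho_{U'}<\infty$. At stationary points this is Theorem~\ref{thm:curve}, and near other points the slope is bounded away from zero. Finitely many such balls $U_i$ cover $U$. Since $1/\rho_U\le\sum_i1/\rho_{U_i}$, the function $1/\rho_U$ is integrable.

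All iterates remain in $X$, on which $\Psi$ is bounded. Proposition~\ref{prop:length} thus bounds $\sum_j\|d^j\|$ independently of $x^0$. Both claims now follow from Lemma~\ref{lem:basic}(ii) and (iii).
\end{proof}

For comparison, the sufficient decrease property alone gives the rate $O(1/\sqrt k)$.

\section{Examples}\label{sec:ex}
In this section, $C=\RR^n$.

\subsection{Problems without the KL Property}
\begin{example}[A limit at which the KL property fails]\label{ex:nonKL}
Let $m$ be the even $\CC^\infty$ function with $m(0)=0$ and
\[
m'(s)=e^{-1/s}\sin^2(1/s)+e^{-2/s}\qquad(s>0).
\]
Let $f(x)=m(x_1)+\frac12\sum_{i\ge2}x_i^2$ and $g(x)=\sum_{i\ge2}|x_i|$. Then $\Psi$ is level-bounded, its only stationary point is $0$, and Corollary~\ref{cor:classes}(i) applies there. For every admissible kernel, all sequences generated by ABPG-VMA thus have finite length.

However, the KL property fails at their limit $0$. For $s_j=1/(j\pi)$, we have $m'(s_j)=e^{-2j\pi}$, while
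\[
m(s_j)\ge\int_{j\pi}^{(j+1)\pi}e^{-u}u^{-2}\sin^2u\,du\ge cj^{-2}e^{-j\pi}
\]
for some $c>0$. Hence $m(s_j)/m'(s_j)\to\infty$. On the other hand, the KL inequality at $(s_j,0,\dots,0)$ and the concavity of $\psi$ would give
\[
m(s_j)/m'(s_j)\le m(s_j)\,\psi'(m(s_j))\le\psi(m(s_j))\to0.
\]

If the term $e^{-2/s}$ is omitted, Corollary~\ref{cor:classes}(i) still applies. The stationary values then accumulate at $\Psi(0)$ from above, so not even a nonconcave $\CC^1$ desingularizing function exists.
\end{example}

\begin{example}[Signal restoration with arbitrary data terms]
Let $g\equiv0$ and
\[
f(x)=\sum_{i=1}^nu_i(x_i)+\sum_{i=1}^{n-1}h_i(x_{i+1}-x_i),
\]
where $u_i$ and $h_i$ are $\CC^2$ functions and $h_i''>0$. The Hessian is tridiagonal with nonzero off-diagonal entries, so its rank is at least $n-1$ everywhere. By Corollary~\ref{cor:classes}(ii), every bounded sequence generated by ABPG-VMA has finite length. The functions $u_i$ need not be convex or definable.
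\end{example}

\subsection{Sharpness of the Assumptions}
The next construction adapts the classical ``Mexican hat''~\cite{PdM,AMA}.

\begin{proposition}\label{prop:sharp}
Let $n=2$, $g\equiv0$ and $\phi=\frac12\|\cdot\|^2$. There are level-bounded functions $f$ of each of the following two kinds such that, for any choice of parameters, some sequence generated by ABPG-VMA accumulates at every point of the unit circle $\Gamma$.
\begin{enumerate}
\item For a given integer $p\ge3$, the function $f$ is $\CC^{p-1,1}$ and satisfies $\dist(x,\Gamma)^p\le\kappa\|\nabla f(x)\|$ near $\Gamma$.
\item The function $f$ is $\CC^\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
Use polar coordinates $(1+u,\theta)$. Let $E(u)=u^p$ in case (i) and $E(u)=e^{u-1/u}$ in case (ii). Put $f=0$ on $\Gamma$, and elsewhere put
\[
f=E(|u|)(2-\cos z),\qquad z=\theta+4\log E(|u|).
\]
Multiply $f$ by a smooth cutoff that vanishes near the origin and equals $1$ for $\|x\|\ge1/2$. In case (i), the derivatives of order $j\le p$ are $O(|u|^{p-j})$ near $\Gamma$, so $f$ is $\CC^{p-1,1}$. In case (ii), all derivatives tend to zero at $\Gamma$, so $f$ is $\CC^\infty$. In both cases $f$ is level-bounded.

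For $u>0$, let $q=E'/E$ and $\chi(z)=2-\cos z+4\sin z$. Then
\[
\partial_uf=Eq\,\chi(z),\qquad\partial_\theta f=E\sin z.
\]
The functions $\chi$ and $\sin$ have no common zero, so there is no stationary point with $u>0$. For the same reason, $\|\nabla f\|\ge cE(|u|)$ near $\Gamma$, on both sides, for some $c>0$. This is the inequality in (i).

As $u\downarrow0$, we have $q\ge1/u$, $|q'|\le q^2$ and $Eq^2\to0$. Every iteration has the form $x^+=x-\tau\nabla f(x)$ with $0<\tau\le\lambda t_{\max}$. Its length is $O(\tau Eq)=o(1/q)$. For small $u>0$, the segment $[x,x^+]$ therefore stays in $\{u>0\}$. Since $|(1/q)'|\le1$, the function $q$ varies by at most a factor $2$ on it. Continue $\theta$ and $z$ along this segment. As $\nabla^2z=O(q^2)$, Taylor's formula gives
\[
z(x^+)-z(x)=-\tau\Big(4Eq^2\chi(z)+\frac{E\sin z}{(1+u)^2}\Big)+O(\tau^2E^2q^4)=-4\tau Eq^2\big(\chi(z)+o(1)\big),
\]
uniformly in $z$ and $\tau$. These increments tend to zero with $u$, while $\chi(0)=1$ and $\chi(-\pi/2)=-2$. Hence there is $u_0>0$ such that $0<u\le u_0$ and $z(x)\in[-\pi/2,0]$ imply $z(x^+)\in[-\pi/2,0]$.

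Start at $u=u_0$ and $z=0$. Since $E(u_k)\le f(x^k)\le f(x^0)=E(u_0)$, induction shows that $0<u_k\le u_0$ and $z_k\in[-\pi/2,0]$ for all $k$. By Lemma~\ref{lem:subseq}, $u_k\to0$. Thus $\theta_k=z_k-4\log E(u_k)$ tends to infinity. Its increments tend to zero, so every point of $\Gamma$ is an accumulation point.
\end{proof}

By (i), the class $\CC^{p,1}$ in Definition~\ref{def:curve} cannot be replaced by $\CC^{p-1,1}$ when $p\ge3$. By (ii), flat points must be excluded in Corollary~\ref{cor:classes}(iii).

Adding $\frac12\sum_{i\ge3}x_i^2$ to the function in (ii) gives a nonconvergent example in every dimension $n\ge2$. It satisfies a Lipschitz error bound with respect to a plane, and its Hessian has $n-2$ positive eigenvalues at every accumulation point. Hence the curve cannot be replaced by a surface, and $n-1$ cannot be lowered to $n-2$ in Corollary~\ref{cor:classes}(i) or (ii).

\section{Conclusion}\label{sec:concl}
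We have extended the global convergence theorem of Fujiki, Takahashi and Takeda from KL functions to functions with the talweg property, without modifying the algorithm. We have also shown that an error bound with respect to a rectifiable curve implies this property. This gives finite length, and an $O(1/k)$ bound on the best stationarity residual, for classes of problems in which the KL property can fail.

Two cases remain outside the analysis. Limit points on the boundary of $C$ are not treated, and some convex functions lack the talweg property~\cite{BDLM}.

\end{document}
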